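# Optimal Approximation of Distributionally Robust Costs for Every Belief via Unequal-Probability Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust planner scores a plan by its worst expected cost over a $\phi$-divergence ball around a belief $w$, but it may have time to evaluate only $N$ of the $d$ underlying costs. Sinha et al. sample these costs independently from $w$ and bound the error for the $\chi^2$ ball by $O(\sqrt{\log N/N})$. Later work covers other divergences and proves lower bounds for an unknown nominal distribution. The planner, however, knows its belief. We determine the best attainable error for each belief separately. First, we analyze a one-round estimator whose guarantee improves that of Sinha et al. for all parameter values, and does so polynomially or exponentially in $N$ for concentrated beliefs. Second, we show that for every belief, divergence and radius, no adaptive procedure with a quarter of the budget beats this guarantee by more than a numerical factor. Third, for a class that includes the $\chi^2$ and Kullback–Leibler divergences, we characterize the minimax risk in every even moment with no loss in budget.

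## 1 Introduction

In the FormulaZero racing system of Sinha et al. [19], a vehicle holds a belief over $d$ prototype opponents and scores each plan by a distributionally robust cost. Computing the cost against a prototype is expensive, so only a few prototypes can be examined in a planning cycle. Intuitively, the score should become easier to compute as the belief concentrates. The approximation guarantee of [19] does not depend on the belief, so it does not measure this effect. This paper quantifies it.

**Problem:** Let $\Delta$ be the probability simplex in $\mathbb R^d$ and let $c\in[0,1]^d$ be the vector of costs. Fix a radius $\rho\ge0$ and a closed convex function $\phi:[0,\infty)\to\mathbb R\cup\{+\infty\}$ with $\phi(1)=0$. The robust cost at $v\in\Delta$ is

$$
R(c;v):=\sup\Big\{q^Tc:\ q\in\Delta,\ q\ll v,\ \sum_{i:v_i>0}v_i\,\phi(q_i/v_i)\le\rho\Big\}.
$$

We order the belief $w\in\Delta$ so that $w_1\ge\dots\ge w_d>0$, and we write $w(A):=\sum_{i\in A}w_i$ and $W_k:=\sum_{i>k}w_i$. A *procedure with budget $N$* knows $w$, $\phi$ and $\rho$. It evaluates at most $N$ coordinates of $c$, possibly randomly and adaptively, and returns an estimate $\hat R$ of $R(c;w)$. Throughout, $1\le N<d$.

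Proposition 1 of [19] treats the $\chi^2$ divergence $\phi(t)=t^2-1$ and the empirical distribution $\hat w$ of $N$ independent draws from $w$. With costs rescaled to $[0,1]$, it states that with probability at least $1-\delta$,

$$
|R(c;\hat w)-R(c;w)|\le\frac{4(1+\rho)}{\sqrt{1+\rho}-1}\sqrt{\frac{\log 2N}{N}}+\sqrt{\frac{2(1+\rho)\log(2/\delta)}{N}}. \tag{1}
$$

We ask for the smallest error that any procedure can guarantee for a given $w$.

**Contributions:** We prove (i) an upper bound for all divergences in which the role of $1/N$ is played by

$$
\tau:=\min_{0\le k<N}\frac{W_k}{N-k}\ \le\ \frac1N, \tag{2}
$$

(ii) a matching lower bound, for every belief, against adaptive procedures with budget $N/4$, and (iii) upper and lower bounds at the same budget $N$ for the $\chi^2$, Kullback–Leibler and related divergences.

Section 2 states these results, and Section 3 evaluates them on three families of beliefs. The proofs are in Appendix A.

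### 1.1 Related work

Independent sampling is well studied. Duchi and Namkoong [9] obtain upper and minimax lower bounds for Cressie–Read divergences that match in $N$ up to logarithms. Levy et al. [15] use the Kusuoka representation [13] to bound the bias in the $\chi^2$ case by $O(\sqrt{(1+\rho)\log N/N})$. Bartl and Tangpi [4] study plug-in estimates of general risk measures. Li [16] gives sample complexity bounds for general $\phi$ and shows that they match for the common superlinear divergences. The lower bounds of [9, 16] vary an unknown nominal distribution, so they do not determine what is possible for a given, known belief.

Aigner-Horev et al. [1] analyze the 0–1 loss through scale-sensitive bounds on the worst-case probability of an event. Our inequality (7) is of the same kind, and we apply it to all level sets of the cost. Ghosh et al. [11] sample without replacement from a uniform nominal distribution and enlarge the radius. Their error bounds involve $(1/N-1/d)^{(1-\gamma)/2}$ for a small $\gamma>0$.

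Our sampling tools are classical. The inclusion probabilities $\min\{1,w_i/\tau\}$ appear in particle filtering [10] and subset-sum estimation [7]. Aronow and Lopatto [2] determine minimax designs for unbiased estimation of a total, which corresponds to the linear case of our problem. We draw samples by the pivotal method of Deville and Tillé [8] and analyze it with the concavity argument familiar from dependent rounding [6].

Lower bounds for adaptive estimation of a mean go back to Bakhvalov [3] and Canetti et al. [5], and Heinrich [12] treats $L_q$ norms. We use Bakhvalov's device of conditioning on the observed values, together with a block-sensitivity argument in the style of Nisan [17]. Our moment calculation follows the product method of Latała [14]. To our knowledge, the belief-by-belief characterizations below and the design of Section 2.3 are new.

## 2 Robust planning under an evaluation budget

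The divergence and the radius enter our bounds only through the worst-case probability of an event of nominal probability $p$:

$$
G(p):=\sup\Big\{q\in[0,1]:\ p\,\phi\Big(\frac qp\Big)+(1-p)\,\phi\Big(\frac{1-q}{1-p}\Big)\le\rho\Big\},\qquad 0<p<1 .
$$

We set $G(0)=0$ and $G(p)=1$ for $p\ge1$. For the $\chi^2$ divergence, $G(p)=\min\{1,p+\sqrt{\rho p(1-p)}\}$ on $[0,1]$.

Both of our estimators choose inclusion probabilities $\pi$, round them with Algorithm 1, and evaluate $c_i$ when $\xi_i=1$. The rounding takes $O(d)$ steps, and all evaluations can run in parallel.

> **Algorithm 1** (pivotal sampling [8])
>
> **Input:** $\pi\in[0,1]^d$. Set $\xi:=\pi$.
>
> 1. While two coordinates $\xi_i,\xi_k$ lie in $(0,1)$, let $a,b>0$ be maximal such that $\xi+a(e_i-e_k)$ and $\xi-b(e_i-e_k)$ lie in $[0,1]^d$. Move to the first point with probability $b/(a+b)$, and otherwise to the second.
> 2. If one coordinate $\xi_i$ remains in $(0,1)$, replace it by a Bernoulli$(\xi_i)$ draw.

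### 2.1 Approximating the robust cost

Run Algorithm 1 with $\pi_i=\min\{1,w_i/\tau\}$ and set

$$
\hat w_i:=\xi_i\max\{w_i,\tau\}. \tag{3}
$$

The vector $\hat w$ is a probability vector with exactly $N$ nonzero entries (Appendix A.1). Its distribution does not depend on $\phi$, $\rho$ or $\delta$. Define

$$
\ell:=\log\frac{2e}{\delta},\qquad \mathcal E:=\sup_{0<p\le N\tau}G(p)\min\Big\{1,\sqrt{\tau\ell/p}\Big\}.
$$

**Proposition 1 (Belief-dependent approximation).** *Fix $c\in[0,1]^d$ and $\delta\in(0,1)$, and let $\hat w$ be given by (3). With probability at least $1-\delta$, simultaneously for all $\phi$ and $\rho$,*

$$
|R(c;\hat w)-R(c;w)|\le\sqrt3\,\mathcal E .
$$

*On the same event, for the $\chi^2$ divergence and all $\rho\ge0$,*

$$
|R(c;\hat w)-R(c;w)|\le\min\Big\{\sqrt{1+\rho},\ \sqrt\rho+\sqrt{N\tau}\Big\}\sqrt{2\tau\log\frac{2e}{\delta}} . \tag{4}
$$

*Both statements also hold for the empirical distribution of $N$ independent draws from $w$, with $\tau$ replaced by $1/N$.*

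Appendix A.1 contains the proof. Since $\tau\le1/N$ and $\sqrt\ell\le1+\sqrt{\log(2/\delta)}$, the bound (4) is smaller than (1) for all parameter values. Even for the original estimator, it removes the factor $\sqrt{\log N}$ and the blow-up as $\rho\to0$. The larger gain comes from $\tau$, which can be exponentially smaller than $1/N$.

Sinha et al. observe that repeated draws need only one evaluation. One could therefore take $\lfloor1/\tau\rfloor$ independent draws, which contain at most $N$ distinct indices on average. Up to a constant, this recovers the first term of the minimum in (4). It does not give the second term, and it meets the budget only in expectation.

### 2.2 Bounding the error from below

The quantity $\mathcal E$ is also a lower bound, for each individual belief.

**Proposition 2 (Optimality for every belief).** *Fix any $w$, $\phi$, $\rho$ and $\delta\in(0,1/10]$. Suppose that a procedure with budget $N/4$ satisfies $\mathbb P(|\hat R-R(c;w)|>\epsilon)\le\delta$ for every $c\in\{0,1\}^d$. Then $\epsilon\ge10^{-6}\,\mathcal E$.*

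The proof is in Appendix A.4, and we have not optimized the constant. Up to a factor of four in budget and a numerical factor in error, the estimator (3) is thus optimal for all divergences, radii and such $\delta$ at once. In the same sense, sequential evaluation has no advantage over one parallel round.

For the $\chi^2$ divergence, $G(p)\asymp\min\{1,p+\sqrt{\rho p}\}$. The supremum defining $\mathcal E$ is then attained, up to numerical constants, at $p=\tau\min\{\ell,N\}$ or $p=N\tau$, and

$$
\mathcal E\asymp\min\Big\{1,\ \big(\sqrt\rho+\sqrt{N\tau}\big)\sqrt{\tau\min\{\ell,N\}}\Big\}. \tag{5}
$$

### 2.3 Matching the budget exactly

A factor of four in budget matters when the belief decays exponentially or when $N$ is close to $d$. We now remove it. For an integer $j\ge1$, define the minimax risk

$$
\mathcal M_j:=\inf_{\text{budget }N}\ \sup_{c\in[0,1]^d}\Big(\mathbb E\,|\hat R-R(c;w)|^{2j}\Big)^{1/(2j)} .
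$$

Let

$$
\Gamma(p):=\sup_{0<u\le1}G(u)\min\big\{1,\sqrt{p/u}\big\},\qquad K:=\sup_{0<p\le1}\frac{\Gamma(p)}{G(p)} .
$$

For a target error $\epsilon\in(0,1)$, put $s:=\max\{p\in[0,1]:\Gamma(p)\le\epsilon\}$ and

$$
x(p):=\begin{cases}p/s,&0<p\le s,\\ \Gamma(p)^2/\epsilon^2,&p>s,\end{cases}
\qquad
\pi_i(\epsilon):=\begin{cases}1-(1+x(w_i))^{-j},&W_{i-1}>s,\\ 0,&W_{i-1}\le s.\end{cases} \tag{6}
$$

This design ignores a tail of mass at most $s$. Unlike (3), it occasionally skips even the heaviest prototypes.

To estimate the robust cost, run Algorithm 1 with these probabilities and give each sampled prototype the weight $w_i/\pi_i$. If the total weight exceeds one, remove the excess starting from the lowest costs. If it falls short, put the deficit on an extra prototype of cost zero. Return the robust cost of the resulting distribution.

**Proposition 3 (Minimax risk at the exact budget).** *Let $\epsilon_j:=\inf\{\epsilon\in(0,1):\sum_i\pi_i(\epsilon)\le N\}$, with $\inf\emptyset=1$. For every $w$, $N$ and $j$,*

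$$
\frac{\epsilon_j}{28K}\le\mathcal M_j\le8\,\epsilon_j .
$$

*For $\rho>0$, the constant $K$ satisfies the following bounds.*

*(a) For the $\chi^2$ divergence, $\Gamma(p)=\min\{1,\sqrt{(1+\rho)p}\}$ and $K=\sqrt{1+1/\rho}$.*

*(b) If $\phi\ge0$ is finite near $1$ and $\phi(1+z)/z^2$ is nonincreasing in $z>0$, then $K\le1+\sqrt2/(2G(1/2)-1)<\infty$.*

Appendix A.5 gives the proof. For the $\chi^2$ ball with $\rho\ge1$, the proposition determines the minimax risk up to a numerical constant. Adding a multiple of $t-1$ to $\phi$ does not change the divergence. Part (b) therefore covers Kullback–Leibler in both directions, Hellinger, total variation, and all Cressie–Read divergences of order at most two.

### 2.4 Updating the belief

In [19], the sampled prototypes also drive an EXP3 update of the belief, with losses $L_i\in[0,1]$. The sample in (3) can serve the same purpose. The estimate $\gamma_i=L_i\xi_i/\pi_i$ is unbiased, and

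$$
\mathbb E\sum_iw_i\gamma_i^2\le\sum_i\max\{w_i,\tau\}=1+(d-N)\tau\le d/N .
$$

Lemma 5 of [19] bounds the expected regret with stepsize $\eta$ by $\frac{\log d}\eta+\frac\eta2\sum_{t\le T}\mathbb E\sum_iw_i(t)\gamma_i(t)^2$. Optimizing $\eta$ gives $\sqrt{2(d/N)T\log d}$, where [19] has $1+(d-1)/N$ in place of $d/N$. This order is known [18]. We record it to show that the new sample does not weaken the belief update.

## 3 Examples

All three examples use the $\chi^2$ divergence.

**Polynomially decaying beliefs.** Let $w_i\propto i^{-a}$ with $a>1$ and $d\ge8N$. Taking $k=\lfloor N/2\rfloor$ in (2) and using $\tau\ge W_N/N$ gives $\tau\asymp N^{-a}$. The same holds at budget $4N$. For fixed $a$ and $\delta\le1/10$, Propositions 1 and 2 with (5) show that the optimal error has order

$$
\min\big\{1,\ N^{1/2-a}+\sqrt\rho\,N^{-a/2}\big\}.
$$

For fixed $\rho$, the estimator of [19] has error of order $N^{-1/2}$ already when $c$ is the indicator of a fixed prototype of small weight.

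**Exponentially decaying beliefs.** Let $w_i\propto2^{-i}$, $\rho=1$ and $j=1$, so that $s=\epsilon^2/2$ and $2^{-N-1}\le W_N\le2^{-N}$. If $s\ge W_N$, the design (6) fits the budget. If $s<W_N$, it can fit only when $\sum_{i\le N+1}1/x(w_i)\ge1$, and here $x(w_i)\ge2^{1-i}/\epsilon^2$. Hence $2^{-N-1}\le\epsilon_1^2\le2^{1-N}$ and $\mathcal M_1\asymp2^{-N/2}$.

**Uniform beliefs with a large budget.** The experiments in [19] have $d=10$ and $N=8$. For uniform $w$, $d/2<N<d$ and $1\le\rho\le d-1$, the budget constraint with $j=1$ binds at $x(1/d)=N/(d-N)$. Therefore

$$
\mathcal M_1\asymp\epsilon_1=\sqrt{(1+\rho)\Big(\frac1N-\frac1d\Big)} .
$$

The classical finite-population correction is thus the optimal rate for the robust cost.

## 4 Conclusion

For a known belief, the difficulty of approximating the robust cost is governed by the threshold $\tau$ and the function $G$, and one round of evaluations attains the optimal error up to constants in budget and error. A second design removes the loss in budget whenever $K$ is finite. The constant $K$ grows as $\rho\to0$ in the $\chi^2$ case, and it is infinite for some ambiguity sets, such as that of conditional value at risk. Propositions 1 and 2 still apply in these regimes, but we have not determined the optimal error there at the exact budget.

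## A Proofs for Section 2

Throughout, $A_t:=\{i:c_i>t\}$ for $t\in[0,1)$.

### A.1 Proof of Proposition 1

We need two known facts, which we prove in Appendices A.2 and A.3 for completeness.

**Lemma 1 (cf. Kusuoka [13]).** *There is a family $\mathcal G$, depending only on $\phi$ and $\rho$, of nondecreasing concave functions $g:[0,\infty)\to[0,1]$ with $g(0)=0$ and $g(1)=1$, such that*

$$
R(c;v)=\sup_{g\in\mathcal G}\int_0^1g(v(A_t))\,dt
$$

*for all $d$, $c$ and $v$. Moreover, $G=\sup_{g\in\mathcal G}g$ is nondecreasing and concave, and $R(\mathbf 1_A;v)=G(v(A))$.*

**Lemma 2 (cf. [6, 8]).** *Algorithm 1 returns $\xi\in\{0,1\}^d$ with $\mathbb E\xi=\pi$ and $|\sum_i\xi_i-\sum_i\pi_i|<1$. If $\xi^*$ has independent Bernoulli$(\pi_i)$ coordinates, then $\mathbb Ef(b^T\xi)\le\mathbb Ef(b^T\xi^*)$ for all $b\in\mathbb R^d_+$ and all convex $f:\mathbb R\to\mathbb R$.*

For $g\in\mathcal G$ and $h,x,y\ge0$ with $p=\max\{x,y\}>0$, concavity gives

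$$
|g(h+x)-g(h+y)|\le|g(x)-g(y)|\le\frac{G(p)}{p}\,|x-y| . \tag{7}
$$

We first check the design. Because the weights are sorted, (2) implies

$$
\sum_i\min\{1,w_i/\tau\}=\min_{0\le k\le d}\,(k+W_k/\tau)=N .
$$

Hence exactly $N$ indices are sampled. Let $\Lambda:=\{i:w_i<\tau\}$. Every index outside $\Lambda$ is sampled and keeps its weight. The number of indices sampled from $\Lambda$ is therefore $w(\Lambda)/\tau$, so $\hat w(\Lambda)=w(\Lambda)\le N\tau$ and $\hat w\in\Delta$.

Fix $t$, and put $x=w(A_t\cap\Lambda)$, $y=\hat w(A_t\cap\Lambda)$ and

$$
Y_t:=\frac{(x-y)^2}{2\tau\max\{x,y\}} .
$$

If $x=0$, then $y=0$ and we set $Y_t=0$. Otherwise Lemma 2 gives

$$
\mathbb Ee^{\lambda y/\tau}\le\exp\big((e^\lambda-1)x/\tau\big)\qquad\text{for all }\lambda\in\mathbb R. \tag{8}
$$

Let $I(z)=z\log(z/x)-z+x$. Chernoff's method gives $\mathbb P(y\ge z)\le e^{-I(z)/\tau}$ for $z\ge x$ and $\mathbb P(y\le z)\le e^{-I(z)/\tau}$ for $0\le z\le x$. Since $I(x)=I'(x)=0$ and $I''(z)=1/z$, we have $I(z)\ge(z-x)^2/(2\max\{x,z\})$. This last function is monotone on each side of $x$, so $\mathbb P(Y_t\ge u)\le2e^{-u}$.

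Let $\bar Y=\int_0^1Y_t\,dt$. By the inequalities of Markov and Jensen,

$$
\mathbb P(\bar Y>\ell)\le\mathbb E[\bar Y-\ell+1]_+\le\int_0^1\mathbb E[Y_t-\ell+1]_+\,dt\le2e^{1-\ell}=\delta .
$$

The event $\{\bar Y\le\ell\}$ does not involve $\phi$ or $\rho$, and we work on it from now on.

By Lemma 1, the error is at most $\int_0^1D_t\,dt$, where $D_t=\sup_g|g(w(A_t))-g(\hat w(A_t))|$. If $x=0$, then $D_t=0$. Otherwise apply (7) with $h=w(A_t\setminus\Lambda)$. Since $|x-y|\le p\le N\tau$,

$$
D_t\le G(p)\min\Big\{1,\sqrt{2\tau Y_t/p}\Big\}\le\mathcal E\sqrt{1+2Y_t/\ell}. \tag{9}
$$

Jensen's inequality now gives $\int_0^1 D_t\,dt\le\sqrt3\,\mathcal E$.

For the $\chi^2$ divergence and $p\le N\tau$,

$$
G(p)/\sqrt p\le\sqrt p+\sqrt{\rho(1-p)}\le\beta:=\min\big\{\sqrt{1+\rho},\ \sqrt\rho+\sqrt{N\tau}\big\}.
$$

The first inequality in (9) gives $D_t\le\beta\sqrt{2\tau Y_t}$, and (4) follows by Jensen's inequality.

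For independent draws, take $\Lambda=\{1,\dots,d\}$ and $\tau=1/N$. Then $y/\tau$ is binomial and satisfies (8), and the rest of the argument is unchanged. ∎

### A.2 Proof of Lemma 1

Let $\mathcal G$ consist of the functions $g(p)=\int_0^{\min\{p,1\}}L$, where $L$ is a nonincreasing probability density on $(0,1)$ with $\int_0^1\phi(L)\le\rho$. Order the indices by decreasing cost, and divide $(0,1)$ into consecutive intervals $B_i$ of lengths $v_i$. Note that $q^Tc=\int_0^1q(A_t)\,dt$.

Given $L$, the vector $q_i=\int_{B_i}L$ is feasible by Jensen's inequality, and $q(A_t)=g(v(A_t))$. Conversely, given a feasible $q$, let $L$ be the decreasing rearrangement of the function equal to $q_i/v_i$ on $B_i$. Then $\int\phi(L)\le\rho$ and $q(A)\le g(v(A))$ for every $A$. This proves the representation.

The case $v=(p,1-p)$, $c=(1,0)$ shows that $G=\sup_gg$. Hence $G$ is nondecreasing and $R(\mathbf 1_A;v)=G(v(A))$. The constraint defining $G$ is jointly convex in $(p,q)$, so $G$ is concave on $(0,1)$. Since $p\le G(p)\le1$ there, its extension to $[0,\infty)$ is concave. ∎

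### A.3 Proof of Lemma 2

Each move has mean zero and makes at least one more coordinate integral. Only step 2 changes the sum, and it does so by less than one.

Let $F(u)$ be the expectation of $f(b^T\xi^*)$ when the $\xi_i^*$ are independent Bernoulli$(u_i)$. The function $F$ is affine in each coordinate. With $S=\sum_{l\ne i,k}b_l\xi^*_l$, convexity of $f$ gives

$$
\partial_i\partial_kF=\mathbb E\big[f(S+b_i+b_k)-f(S+b_i)-f(S+b_k)+f(S)\big]\ge0 .
$$

Thus $F$ is concave in the direction $e_i-e_k$, and no move increases $\mathbb EF(\xi)$. At termination $F(\xi)=f(b^T\xi)$, so $\mathbb Ef(b^T\xi)\le F(\pi)$. ∎

### A.4 Proof of Proposition 2

We show that an accurate procedure forces $G$ to be small near zero and to grow slowly afterwards.

**Blocks.** Put $v=\tau/2$. Make each index with $w_i\ge v$ a block of its own. Pack the other indices greedily into blocks with masses in $[v,2v)$, leaving a remainder of mass less than $v$. The numbers $\min\{1,w_i/\tau\}$ sum to at most $1$ on each block, to less than $1/2$ on the remainder, and to $N$ overall. Hence there are at least $N$ blocks.

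Keep $N$ of them, with masses $v\le v_1\le\dots\le v_N$. We identify a set of blocks with its union and use only costs $\mathbf 1_A$ for such sets $A$. The procedure touches at most $N/4$ blocks. Set

$$
n=\lceil N/2\rceil,\qquad V=v_n,\qquad\bar\ell=\min\{\ell,N\},\qquad\kappa=10^4,\qquad p_0=\kappa\bar\ell V .
$$

**Small probabilities.** Let $J=\lceil\bar\ell/8\rceil$. Choose $J$ distinct blocks uniformly from the $n'\ge N/2$ blocks numbered $n,\dots,N$. On input $c=0$ the procedure touches at most half of these $n'$ blocks. Since $J-1<n'/4$, it misses all the chosen blocks with probability at least

$$
\tfrac12\,4^{-(J-1)}\ge\tfrac12\,4^{-\ell/8}>2\delta .
$$

For the last inequality, note that $4^{-\ell/8}/\delta$ decreases in $\delta$ and that $\ell<4$ at $\delta=1/10$.

Some fixed union $A$ of $J$ such blocks is therefore missed with probability greater than $2\delta$. Run the procedure on $0$ and on $\mathbf 1_A$ with the same internal randomness. With positive probability the outputs agree and both are $\epsilon$-accurate. Hence $G(JV)\le2\epsilon$, and concavity gives

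$$
G(2p_0)\le32\kappa\epsilon . \tag{10}
$$

**Larger probabilities.** Suppose $p_0\le p\le nv$. Then $n\ge\kappa\bar\ell$, so $\bar\ell=\ell$. Put $h=\sqrt{pv\ell/\kappa}$, which is at most $p/\kappa$. For $i\le n$, define

$$
b_i=\frac{p}{8nv_i}\le\frac18,\qquad\gamma_i=\frac{8h}{n\min\{v_i,h\}}\le\frac8\kappa .
$$

Both $h^2/v_i$ and $v_i$ are at most $p\ell/\kappa$. Therefore

$$
\sum_{i\le n}\frac{\gamma_i^2}{b_i(1-b_i)}\le\frac87\sum_{i\le n}\frac{512}{np}\max\Big\{\frac{h^2}{v_i},v_i\Big\}\le0.06\,\ell . \tag{11}
$$

Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $[0,1]$, and let $\mu$ be the law of $A=\{i:\zeta_i\le b_i\}$. By averaging, we may fix the internal randomness so that the set $F$ of inputs with error greater than $\epsilon$ has $\mu(F)\le\delta$.

Let $U\subset\{1,\dots,n\}$ be the set of blocks left untouched on input $A$, so that $|U|\ge n/2$. Define

$$
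Z=\{i\in U:\ b_i<\zeta_i\le b_i+\gamma_i\},\qquad A'=A\cup Z .
$$

The procedure makes the same observations on $A$ and $A'$ and returns the same output. Conditionally on these observations, the $\zeta_i$ with $i\in U$ remain independent and uniform. We bound the probabilities of four events.

1. By the choice of the internal randomness, $\mathbb P(A\in F)\le0.1$.
2. Conditionally on the observations, passing from $A$ to $A'$ changes the Bernoulli parameters on $U$ from $b_i$ to $b_i+\gamma_i$. The density of the law of $A'$ with respect to $\mu$ thus has second moment at most $\prod_{i\le n}\big(1+\frac{\gamma_i^2}{b_i(1-b_i)}\big)$. By (11) and Cauchy–Schwarz, $\mathbb P(A'\in F)\le\sqrt{\delta e^{0.06\ell}}$. This increases in $\delta$ and is below $0.36$ at $\delta=1/10$.
3. Since $\mathbb E\,w(A)=p/8$, we have $\mathbb P(w(A)>p)\le1/8$.
4. Conditionally on the observations, $S=\sum_{i\in Z}\min\{v_i,h\}/h$ is a sum of independent $[0,1]$-valued variables, and its mean is $8|U|/n\ge4$. Using $4^{-u}\le1-3u/4$ on $[0,1]$, we get $\mathbb P(w(Z)<h)\le\mathbb E\,4^{1-S}\le4e^{-3}<0.2$.

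The four bounds sum to less than one. For some outcome, then, the common output is accurate for both inputs, $w(A)\le p$, and $w(A')\ge w(A)+h$. Concavity and monotonicity give

$$
G(p+h)-G(p)\le G(w(A'))-G(w(A))\le2\epsilon .
$$

Since $h\le p$, concavity also gives

$$
G(2p)-G(p)\le2\epsilon\,\frac ph=2\epsilon\sqrt{\frac{\kappa p}{v\ell}}\qquad(p_0\le p\le nv). \tag{12}
$$

**Summing over scales.** Given $p\le2nv$, halve it until it is below $2p_0$ and apply (12) at each step. With (10) and $\sum_{k\ge1}2^{-k/2}<5/2$, this yields $G(p)\le32\kappa\epsilon+5\epsilon\sqrt{\kappa p/(v\ell)}$. For $p\le N\tau\le4nv$ we obtain

$$
G(p)\le2G(p/2)\le64\kappa\epsilon+10\epsilon\sqrt{\kappa p/(\tau\ell)} .
$$

Thus $\mathcal E\le(64\kappa+10\sqrt\kappa)\epsilon\le10^6\epsilon$. ∎

### A.5 Proof of Proposition 3

The function $\Gamma$ is nondecreasing, $\Gamma(p)/\sqrt p$ is nonincreasing, $G\le\Gamma$, and $\Gamma(1)=1$. In particular, $\Gamma$ is continuous on $(0,1]$. Hence $s<1$ is well defined, and $\Gamma(s)=\epsilon$ when $s>0$. It follows that

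$$
x(p)\text{ is nondecreasing},\qquad x(p)/p\text{ is nonincreasing},\qquad x(p)\le\Gamma(p)^2/\epsilon^2. \tag{13}
$$

The indices with $\pi_i(\epsilon)>0$ form a set $I=\{1,\dots,m\}$ with $W_m\le s<W_{m-1}$.

**Upper bound.** We use the following lemma, proved in Appendix A.6.

**Lemma 3.** *Let $\xi$ be the output of Algorithm 1, let $B$ be a set of indices, and let $H\ge1$. Suppose that $z_i>0$ and $1-\pi_i\le(1+z_i)^{-j}$ for $i\in B$, and that $\sum_{i\in B}z_i\le H$. Then*

$$
\Big\|\sum_{i\in B}z_i(\xi_i/\pi_i-1)\Big\|_{L^{2j}}\le6\sqrt H .
$$

Since $\mathcal M_j\le1$, it suffices to show $\mathcal M_j\le8\epsilon$ whenever $\sum_i\pi_i(\epsilon)\le N$. In that case the estimator of Section 2.3 respects the budget by Lemma 2.

Write $y(A)=\sum_{i\in A\cap I}w_i\xi_i/\pi_i$. The distribution used by the estimator puts mass $\min\{1,y(A_t)\}$ on costs above $t$, so $\hat R=\sup_g\int_0^1g(y(A_t))\,dt$. By Minkowski's integral inequality, it is enough to prove for each fixed $A$ that

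$$
\Big\|\sup_g|g(w(A))-g(y(A))|\Big\|_{L^{2j}}\le8\epsilon . \tag{14}
$$

Put $p=w(A\cap I)$ and $y=y(A)$. Then $|g(w(A))-g(p)|\le G(s)\le\epsilon$. If $p=0$, then $y=0$ and (14) holds. Otherwise let $\bar p=\max\{p,s\}$. We have

$$
|g(p)-g(y)|\le\epsilon+\Gamma(\bar p)\,|y-p|/\bar p .
$$

For $p>s$ this follows from (7), because $G(u)/u$ is nonincreasing. For $p\le s$ it follows from $|g(p)-g(y)|\le G(|y-p|)\le G(s)\max\{1,|y-p|/s\}$.

Set $H=x(\bar p)=\Gamma(\bar p)^2/\epsilon^2\ge1$, and set $z_i=Hw_i/\bar p$ for $i\in A\cap I$. Then $\sum_iz_i\le H$, and $z_i\le x(w_i)$ by (13). Lemma 3 gives $\|y-p\|_{L^{2j}}\le6\bar p/\sqrt H=6\epsilon\bar p/\Gamma(\bar p)$. This proves (14).

**Lower bound.** Assume $K<\infty$. Take any $\eta>\mathcal M_j$ and a procedure with risk at most $\eta$, and put $\epsilon=28K\eta$. We must show that $\epsilon_j\le\epsilon$, so we may assume $\epsilon<1$. Let $S$ be the set of indices evaluated on input $c=0$. It suffices to prove

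$$
\mathbb E|S|\ge\sum_i\pi_i(\epsilon). \tag{15}
$$

Let $A$ be nonempty. With shared internal randomness, the outputs on $0$ and $\mathbf 1_A$ agree when $S\cap A=\emptyset$. The triangle inequality gives $G(w(A))\,\mathbb P(S\cap A=\emptyset)^{1/(2j)}\le2\eta$. By (13), $G\ge\Gamma/K\ge28\eta\sqrt x$, so

$$
\mathbb P(S\cap A=\emptyset)\le\big(196\,x(w(A))\big)^{-j}. \tag{16}
$$

Put $a=s/48$, and call an index *large* if $w_i\ge a$. A large index has $x(w_i)\ge1/48$, so $196\,x(w_i)\ge1+x(w_i)$. By (16), $\mathbb P(i\in S)\ge\pi_i$. If $w_m\ge a$, this proves (15). Assume from now on that $w_m<a$. Then $s>0$ and $W_m>s-w_m>s/2$.

We need a counting bound. Let $k\ge1$ be an integer, and consider $n$ disjoint sets, each of mass at least $a/k$. We claim that

$$
\mathbb E\,[\text{number of these sets that meet }S]\ge n\big(1-4^{-j/k}\big)-k. \tag{17}
$$

This is trivial for $n<k$. Otherwise let $M$ be the number of sets that $S$ misses. By (16), a union of $k$ of the sets is missed with probability at most $4^{-j}$. Hence

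$$
\mathbb E\Big(\frac{[M-k]_+}{n}\Big)^k\le\mathbb E\binom Mk\Big/\binom nk\le4^{-j},
$$

and Jensen's inequality gives (17).

Let $r$ be the smallest number in $\{1,2,4,\dots\}$ such that $r\ge j$ or $w_m\ge a/r$. Then $r\le2j$ and $w_m<2a/r$. For powers of two $k$ with $2\le k\le r$, let

$$
I_k=\{i\in I:\ a/k\le w_i<2a/k\}.
$$

For $i\in I_k$ we have $\pi_i\le1-e^{-jw_i/s}\le1-4^{-j/k}$. Applying (17) to the singletons of $I_k$ gives $\mathbb E|S\cap I_k|\ge\sum_{i\in I_k}\pi_i-k$. The deficits $k$ sum to at most $2r$.

Let $D$ be the set of indices that are neither large nor in any $I_k$. We show that $D$ makes up these deficits. It contains every $i>m$, so $\theta:=w(D)/s\ge1/2$. Moreover,

$$
\sum_{i\in D}\pi_i\le r\theta .
$$

Indeed, if $w_m\ge a/r$, then $D\cap I$ is empty. Otherwise $r\ge j$, and $\pi_i\le jw_i/s$ for $i\in D$.

Every index in $D$ has weight below $2a/r$. Greedy packing therefore yields at least $w(D)r/(3a)-1=16r\theta-1$ disjoint subsets of $D$ with masses in $[a/r,3a/r)$. Since $4^{-j/r}\le1/2$, inequality (17) gives

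$$
\mathbb E|S\cap D|\ge8r\theta-\tfrac12-r\ge r\theta+2r\ge\sum_{i\in D}\pi_i+2r .
$$

Adding the bounds for the large indices, the sets $I_k$ and $D$ proves (15).

**Part (a).** On $(0,1/(1+\rho)]$, the ratio $G(p)/\sqrt p=\sqrt p+\sqrt{\rho(1-p)}$ increases from $\sqrt\rho$ to $\sqrt{1+\rho}$. Beyond this interval $G=1$. The formulas for $\Gamma$ and $K$ follow.

**Part (b).** Let $0<p\le u<1$, and suppose that $q=u+h$ with $h\ge0$ is feasible in the definition of $G(u)$. Put $h'=h\sqrt{p/u}$. Then

$$
p\,\phi\Big(1+\frac{h'}p\Big)\le u\,\phi\Big(1+\frac hu\Big),\qquad(1-p)\,\phi\Big(1-\frac{h'}{1-p}\Big)\le(1-u)\,\phi\Big(1-\frac h{1-u}\Big).
$$

The first inequality uses the growth assumption. The second uses convexity, $\phi(1)=0$ and $\phi\ge0$. So $p+h'$ is feasible for $G(p)$, and

$$
G(p)-p\ge\sqrt{p/u}\,\big(G(u)-u\big).
$$

This also holds for $u=1$, and it implies $\Gamma(p)\le G(p)+\sqrt p$.

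Let $\beta=(2G(1/2)-1)/\sqrt2$. It is positive because $\rho>0$ and $\phi$ is continuous at $1$. Taking $u=1/2$ gives $G(p)\ge\beta\sqrt p$ for $p\le1/2$. For $p>1/2$, the same bound follows from $G(p)\ge p$. Hence $K\le1+1/\beta$. ∎

### A.6 Proof of Lemma 3

By Lemma 2, we may take the $\xi_i$ to be independent. Put $t=4\sqrt H$ and $Y_i=z_i(\xi_i/\pi_i-1)/t$. For $y\ge0$, Taylor's theorem gives

$$
\psi(y):=\sum_{k=2}^{2j}\binom{2j}{k}y^k\le2j^2y^2(1+y)^{2j-2}.
$$

Expand $(\sum_iY_i)^{2j}$. Terms in which some exponent $k_i$ equals one have mean zero, and each multinomial coefficient is at most $\prod_i\binom{2j}{k_i}$. Thus

$$
\mathbb E\Big(\sum_iY_i\Big)^{2j}\le\prod_i\big(1+\mathbb E\psi(|Y_i|)\big). \tag{18}
$$

Fix $i$ and drop the subscript.

When $\xi=0$, we have $|Y|=z/t$. Since $t\ge4$ and $z\le t^2/16$, we get $(1+z/t)^2\le1+9z/16$. Put $b=7z/(16(1+z))$. The contribution of this case to $\mathbb E\psi(|Y|)$ is at most

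$$
\frac{2j^2z^2}{t^2}\,\frac{(1+9z/16)^{j-1}}{(1+z)^j}=\frac{32j^2z}{7t^2}\,b(1-b)^{j-1}\le\frac{32jz}{7t^2}.
$$

When $\xi=1$, we have $|Y|=y:=z(1-\pi)/(\pi t)$. The hypothesis implies $\pi\ge jz(1-\pi)$, so $y\le1/(jt)$ and $(1+y)^{2j}\le\sqrt e$. Also $\pi y\le z/t$. The contribution of this case is therefore at most $2\sqrt e\,jz/t^2$.

Since $32/7+2\sqrt e<8$, we obtain $\sum_i\mathbb E\psi(|Y_i|)\le8jH/t^2=j/2$. By (18), the norm in the lemma is at most $te^{1/4}\le6\sqrt H$. ∎
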